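# Near-Optimal Approximation in Combinatorial Online Prediction with Long-Term Strategic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial online prediction with strategic experts. In each of $T$ rounds, a learner selects at most $m$ of $k$ experts and observes only the monotone submodular utility of that set. The existing incentive-compatible algorithm has $1/2$-regret $O(T^{3/4})$, and its incentive guarantee covers only the next round. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose $(1-1/e-\varepsilon)$-regret is polynomial in $k$ and independent of $T$. It is exactly incentive-compatible at every horizon: an expert who regards the outcomes as independent maximizes her selection probability in all future rounds by reporting truthfully. No constant factor above $1-1/e$ is attainable with such regret. Because the degree of our polynomial is large, we also give a simpler algorithm with the same incentive guarantee and $0.51$-regret $O(m^2k\log k)$.

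## 1 Introduction

In combinatorial online prediction, a learner repeatedly assembles a team of forecasters and competes with the best fixed team. Forecasters who want to be selected may distort their reports, so the learner must also make honesty optimal for them.

Our starting point is *No-Regret and Incentive-Compatible Combinatorial Online Prediction*, cited below as [S]. Its main theorem bounds the $1/2$-regret by $O(T^{3/4})$ under full bandit feedback, for experts who maximize their chance of selection in the next round. It leaves open whether incentives force the factor $1/2$, and whether experts who plan over many rounds can be handled.

These questions should be treated together, because the next-round requirement is easy to satisfy. If two copies of any learner alternate rounds, a report has no effect on the following round. This merely postpones any gain from lying. The real difficulty is that a report changes the teams played later, which changes what is learned about other experts, which in turn affects the reporter.

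We answer both questions with two algorithms that are exactly incentive-compatible at every horizon.

- Algorithm 1 has $(1-1/e-\varepsilon)$-regret $k^{O(\varepsilon^{-14})}$ for all $T$.
- Algorithm 2 has $0.51$-regret $O(m^2k\log k)$ for all $T$. This improves the factor of [S] with no worse dependence on $k$, $m$ or $T$.

Neither algorithm needs the continuous extension assumed in [S, Assumption 4.1].

## 2 Related Works

Freeman et al. (2020) studied experts who maximize their selection probability, and Sadeghi & Fazel (2023) extended the model to teams under full information. For $m=1$, Komiyama et al. (2025) obtained truthfulness at every horizon with bandit regret $\tilde O(k^{1/3}T^{2/3})$. We adopt their assumption that beliefs are independent across rounds. We also adopt their conversion of feedback into lottery points. Both go back to Witkowski et al. (2023). The separation of exploration from exploitation follows Babaioff et al. (2009).

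Without incentives, Streeter & Golovin (2008) attained the factor $1-1/e$ with a chain of learners, one per greedy step. Nikolaou & Terzi (2026) obtained a $\sqrt T$ rate. Quinn & Aggarwal (2026) obtained regret independent of $T$ by paying for exploration out of slack in the approximation factor, a principle we also use. These works give no incentive guarantee, and alternating two copies supplies only the next-round one. Our contribution is to approach their factor under incentive compatibility at every horizon.

Table 1: Guarantees for monotone submodular utilities under full bandit feedback.

| | Factor | Regret | Incentive compatibility |
|---|---|---|---|
| [S] | $1/2$ | $O(T^{3/4})$ | Next round |
| Nikolaou & Terzi | $1-1/e$ | $O(m\sqrt{kT\log(k/m)})$ | Not considered |
| Quinn & Aggarwal | $1-1/e$ | $O(m^3k)$ | Not considered |
| **Algorithm 1** | $1-1/e-\varepsilon$ | $k^{O(\varepsilon^{-14})}$ | Every horizon |
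| **Algorithm 2** | $0.51$ | $O(m^2k\log k)$ | Every horizon |

Several other ingredients are borrowed. Our basic learner is follow-the-perturbed-leader (Kalai & Vempala, 2005). Screening against a random sample is inspired by Kumar et al. (2013). Barbosa et al. (2016) exploit the fact that elements rejected by offline greedy do not affect its output, and we build an online version of that property. Choosing one element from each part of a random partition appears in submodular secretary algorithms (Bateni et al., 2013).

## 3 Preliminaries

There are $k\ge2$ experts and a budget $1\le m\le k$. In round $t$, expert $i$ has a belief $b_{t,i}$ about an outcome $r_t\in\{0,1\}$ and reports $p_{t,i}$. The learner selects $S_t$ with $|S_t|\le m$ and receives $u_t(S_t;p_t,r_t)\in[0,1]$. Let $f_t(S)=u_t(S;b_t,r_t)$ be the utility under truthful reports. We write $f(A\mid B)=f(A\cup B)-f(B)$ and omit braces around singletons.

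**Assumption 3.1.** *The functions $f_1,\dots,f_T$ are monotone and submodular, and are fixed independently of the learner's randomness.*

A loss $\ell$ is *proper* if $p=b$ minimizes $\mathbb E_{r\sim\mathrm{Bern}(b)}\ell(p,r)$ for every $b$.

**Assumption 3.2.** *For all $t,S,i$, we have $u_t(S;p,r)=c-w\,\ell(p_i,r)$ with $\ell$ proper. Here $c$ does not depend on $p_i$, the slope $w\ge0$ depends on neither $p_i$ nor $r$, and $w=0$ if $i\notin S$.*

This is the linearity assumption of [S] in the form that its incentive proof needs. It allows, for example, any monotone submodular function plus weighted accuracy scores of the team members. It excludes $1-\prod_{i\in S}\ell(p_i,r)$, whose slopes depend on the outcome. Our regret bounds use only Assumption 3.1.

**Learning Objectives.** Let $\mathrm{OPT}=\max_{|S|\le m}\sum_t f_t(S)$. The first objective is a small $\alpha$-regret,
$$\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T f_t(S_t).$$
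The second objective is the following.

**Definition 3.1.** *Fix an expert $i$, a round $s$, and any history before $s$, including the learner's random choices so far. Fix any sequence of future reports by the other experts, and let the outcomes $r_\tau\sim\mathrm{Bern}(b_{\tau,i})$, $\tau\ge s$, be independent. An algorithm is* incentive-compatible at every horizon *if, in all such situations and for every $t>s$, truthful reporting maximizes $\Pr[i\in S_t]$ among all history-dependent strategies of expert $i$.*

The case $t=s+1$ gives Definition 3.2 of [S]. As there, truthful reporting need not be the unique optimum.

**Full Bandit Feedback.** The learner observes only the number $u_t(S_t;p_t,r_t)$.

## 4 Algorithm for Full Bandit Feedback

### 4.1 Probes and Scores

The learner keeps a collection of *symbols*. Each symbol has a counter, initially zero, and a *head start*, drawn once and independently from the exponential distribution with rate $\theta$. Its *score* is their sum. Almost surely there are no ties.

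In each round, an independent draw with fixed probabilities tells the learner either to exploit or to *probe* one symbol. To probe a symbol, the learner plays a set associated with it and draws $\xi_t$ uniformly from $[0,1]$. The probe *succeeds* if $\xi_t$ is at most the observed utility, and the symbol's counter then increases by one. Feedback is used in no other way.

Let $1/\varepsilon\ge10$ be an integer. If $m<\varepsilon^{-14}$, we take all $m$-sets as symbols and set $\theta=\varepsilon$. Each set is probed with probability $\varepsilon/\binom km$, and exploitation plays the set with the highest score.

For the rest of this section, assume $m\ge\varepsilon^{-14}$ and put
$$L=(1-5\varepsilon)\varepsilon^{-5},\quad M=\varepsilon^{-6},\quad K=L(M+1),\quad \theta=k^{-4},$$
$$\eta=\varepsilon^{11},\quad B=\lceil(1+\varepsilon)\eta m\rceil,\quad J=\varepsilon^{-4}\lceil\varepsilon^6m\rceil,\quad h=\varepsilon^4/m.$$
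Note that $\varepsilon^2m\le J\le2\varepsilon^2m$ and $\varepsilon^6\le Jh\le2\varepsilon^6$.

### 4.2 Nested Levels and Incentive Compatibility

The symbols are arranged in levels $1,\dots,K$, and each symbol names one expert. Every level has a current output, which is a set of experts. The *context* $C_l$ is the union of the outputs of the levels before $l$.

A success at level $l$ *resets* every later level, erasing its counters and its record of successes. Head starts and all other initial random choices are kept. Thus a level only ever uses data collected under its current context.

An unselected expert could still influence later levels through the time of their last reset. To prevent this, we call the expert named in a level's latest recorded success its *witness*, and we select the witness as specified below.

### 4.3 Screening and Greedy Levels

The levels form $L$ phases. Each phase has one screening level followed by $M$ greedy levels. A greedy level chooses many experts at once, and screening keeps these choices from being redundant.

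**Screening level.** Let $N_0$ be the pool left by the previous phase, or $[k]$ in the first phase. Before play begins, for $j=1,\dots,J$, put each member of $N_{j-1}$ into a group $H_j$ independently with probability $h$, and let $N_j=N_{j-1}\setminus H_j$. The members of these groups are *referees*, and $N_J$ is the *pool* of the phase. Also draw a uniformly random $I\subseteq[J]$ of size $\varepsilon^4J$.

The symbols are the pairs $(a,j)\in[k]\times[J]$. Let $d_j$ be the expert $a\in H_j$ for which $(a,j)$ has the highest score. An empty group contributes nobody.

- The probe of $(a,j)$ plays the context together with $d_{<j}=\{d_1,\dots,d_{j-1}\}$ and $a$.
- The pair $(a,j)$ is *eligible* if $a\in N_J$ and it outscores $(a',j)$ for every $a'\in H_j$.
- The output is $d_I=\{d_j:j\in I\}$, together with the witness if she lies in $N_J$.

**Greedy level.** Before play begins, and independently for each greedy level, each expert $a$ becomes a *candidate* with probability $\eta$ and receives a uniform index $j(a)\in[J]$. Let $V$ be the set of candidates for which $(a,j(a))$ is currently eligible.

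The symbols are the $k$ experts, and the probe of $a$ plays the context together with $a$. Let $\mathrm{top}_B(V)$ be the $\min(B,|V|)$ members of $V$ with the highest scores at this level. The output is $\mathrm{top}_B(V)$, together with the witness if she lies in $N_J$.

---
**Algorithm 1: Nested Selection** (for $m\ge\varepsilon^{-14}$)

1. Draw the head starts, referee groups, sets $I$, candidates and indices.
2. In each round:
   - Compute the outputs of levels $1,\dots,K$ in order.
   - Choose at most one symbol, each symbol of level $l$ having probability $\lambda_l=k^{-10(K+1-l)}$.
   - If a symbol is chosen, probe it. On success, reset all later levels.
   - Otherwise, play $C_{K+1}$.
---

The total probing probability is at most $2k^{-8}\le\varepsilon$. A phase outputs at most $\varepsilon^4J+1+M(B+1)\le(1+4\varepsilon)\varepsilon^5m$ experts, so $|C_{K+1}|\le(1-\varepsilon)m$. A probe adds at most $J\le\varepsilon m$ experts to a context. Hence every played set is feasible. For fixed $\varepsilon$, a round takes polynomial time in both ranges of $m$.

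## 5 Analysis for Full Bandit Feedback

**Theorem 5.1.** *Under Assumption 3.1, for all $k,m,T$, the algorithm of Section 4 satisfies*
$$\mathbb E\sum_{t=1}^Tf_t(S_t)\ge\Big(1-\frac1e-O(\varepsilon)\Big)\mathrm{OPT}-k^{O(\varepsilon^{-14})},$$
*with absolute implied constants.*

Rescaling $\varepsilon$ gives the bound in Table 1. The factor is optimal up to $\varepsilon$, even without incentives. Indeed, approximating monotone submodular maximization under a cardinality constraint within any constant above $1-1/e$ requires superpolynomially many value queries (Nemhauser & Wolsey, 1978; Vondrák, 2013). A learner with regret $\mathrm{poly}(k)$ at such a factor, run on one repeated function, would contradict this.

**Theorem 5.2.** *Under Assumption 3.2, the algorithm of Section 4 is incentive-compatible at every horizon.*

Complete proofs are in Appendix A. We outline them here.

*Proof Sketch.* For incentives, we couple a truthful run with a deviating run so that lying can only lower the values of sets containing the liar. As long as she is outside the truthful run's context and is not a referee, the two runs have the same contexts and reset times. She therefore cannot gain a place by lying. A referee competes only within her own group, against scores she cannot change.

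For regret, we show that each greedy level closes about an $\eta$ fraction of the remaining gap to OPT. There are two obstacles. First, simultaneous choices may overlap. Their overlap reduces the total marginal value of the eligible experts, so it telescopes over the phase, and screening makes that total small. Second, optimal experts may be ineligible. We replace them by a thinly spread distribution over higher-ranked experts. Comparing these substitutes with the referees shows that they retain almost all their value, whatever the greedy levels select. ∎

## 6 A Simpler Algorithm with Near-Linear Dependence on $k$

The second algorithm gives each expert a single position in a chain and never resets. Put $R_0=Q_0=0$ and $\pi_1=1$, and for $r\ge1$ define
$$R_r=R_{r-1}+\pi_r,\qquad Q_r=Q_{r-1}+\pi_r^2/2,\qquad \pi_{r+1}=Q_r/R_r.$$
Let $\nu_r=R_r+1/2$.

---
**Algorithm 2: Random Partition** (parameter $\varepsilon\in(0,1]$)

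1. For $j=1,\dots,m$, with $r=m-j+1$, put each unassigned expert into $G_j$ independently with probability $\pi_r/\nu_r$.
2. Use the experts as symbols, with $\theta=\varepsilon/(10m)$.
3. In each round, let $a_j$ be the highest-scoring member of $G_j$, if there is one.
   - Probe each expert with probability $\lambda=\varepsilon/(2k)$. The probe of $a\in G_j$ plays $\{a_1,\dots,a_{j-1},a\}$. The probe of an unassigned expert plays $\emptyset$.
   - Otherwise, play $\{a_1,\dots,a_m\}$.
---

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, Algorithm 2 is incentive-compatible at every horizon and satisfies*
$$\mathbb E\sum_{t=1}^Tf_t(S_t)\ge0.5104\,(1-\varepsilon)\,\mathrm{OPT}-\frac{100\,m^2k(1+\ln k)}{\varepsilon^2}.$$

Taking $\varepsilon=1/2000$ gives $0.51$-regret $O(m^2k\log k)$. Since regret is also at most $T$, it is $O((m^2k\log k)^{1/4}T^{3/4})$. The bound of [S] contains the larger term $m^2kT^{3/4}$. The proof is in Appendix B.

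## 7 Conclusion

Exact incentive compatibility for long-term planners is consistent with any factor below $1-1/e$, under full bandit feedback and with regret independent of the horizon. We do not match the $O(m^3k)$ regret known at exactly $1-1/e$ without incentives. It remains open whether the exponent of $k$ must grow as $\varepsilon\to0$, and whether utilities with outcome-dependent slopes admit similar guarantees.

## A Proofs for Algorithm 1

### A.1 Regret

Fix an optimal set $O$ with $|O|=m$. We write $\langle X\rangle=\mathbb E\sum_tX_t$ and usually suppress the round index. Subadditivity gives
$$\sum_t\max_Sf_t(S)\le\sum_t\sum_{a\in[k]}f_t(a)\le k\,\mathrm{OPT}.\tag{1}$$

Let $W_\varphi$ be the expected total utility of the context after phase $\varphi$, with $W_0=\sum_tf_t(\emptyset)$. Put
$$\Gamma_\varphi=(1-3\varepsilon)\mathrm{OPT}-W_\varphi,\qquad \zeta=4\,\mathrm{OPT}/k^2+k^{10K+5}.$$

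Within a fixed phase $\varphi$, we use the following notation.

- $C$ is the context of the screening level, and $g=f_t(\cdot\mid C)$.
- $P_0$ is the screening output, and $P_s$ is the union of $P_{s-1}$ with the output of the $s$-th greedy level.
- $\Delta=W_\varphi-W_{\varphi-1}=\langle g(P_M)\rangle$.
- $\Lambda_s=\big\langle\sum_{a\in\mathrm{top}_B(V_s)}g(a\mid P_{s-1})\big\rangle$, where $V_s$ is the set $V$ of the $s$-th greedy level.

No level is affected by a later one. Within a screening level, the counters of the symbols $(\cdot,j)$ depend neither on $H_j,\dots,H_J,I$ nor on their own head starts.

**Proof of Theorem 5.1.** Suppose first that $m\ge\varepsilon^{-14}$. Sum Lemma A.5 over $s$, use $M\eta=\varepsilon^5$, and apply Lemma A.3. This gives
$$(1+4\varepsilon)\Delta\ge(1-\varepsilon)^4\varepsilon^5\,\Gamma_\varphi-(\varepsilon^5m+M)\zeta.$$
Let $\beta=(1-\varepsilon)^4\varepsilon^5/(1+4\varepsilon)$. Since $\Delta=\Gamma_{\varphi-1}-\Gamma_\varphi$,
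$$(1+\beta)\Gamma_\varphi\le\Gamma_{\varphi-1}+(\varepsilon^5m+M)\zeta.$$
We have $\Gamma_0\le\mathrm{OPT}$, $(1+\beta)^{-L}=1/e+O(\varepsilon)$ and $L(\varepsilon^5m+M)\le2k$. Therefore
$$\Gamma_L\le(1/e+O(\varepsilon))\,\mathrm{OPT}+2k\zeta.$$
Moreover, $2k\zeta\le\varepsilon\,\mathrm{OPT}+2k^{10K+6}$ and $K\le2\varepsilon^{-11}$. The learner exploits with probability at least $1-\varepsilon$, independently of its state. It thus earns at least $(1-\varepsilon)W_L$, which proves the bound.

If $m<\varepsilon^{-14}$, apply inequality (2) below to the $n=\binom km$ symbols, with one block, one leader and $\lambda=\varepsilon/n$. The leader's expected total utility is at least $e^{-\varepsilon}(\mathrm{OPT}-n^2/\varepsilon^2)$. The bound follows because $n\le k^m$. ∎

**Lemma A.1 (Leaders).** *Consider the $k$ symbols of a greedy level, or the $k$ screening symbols with one fixed index $j$. Identify them with the experts, and write their probes as $Q\cup a$. Let $A\subseteq V\subseteq[k]$ with $|A|\le b$. Suppose that $A$ and $V$ are determined before each round, change only when the level is reset, and do not depend on the head starts of these symbols. Then*
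$$\Big\langle\sum_{a\in\mathrm{top}_b(V)}f_t(a\mid Q)\Big\rangle\ge\Big\langle\sum_{a\in A}f_t(a\mid Q)\Big\rangle-\zeta.$$

*Proof.* Pad $A$ within $V$, by a fixed rule, to size $\min(b,|V|)$. Call an interval between resets a *block*. Let $\Phi$ be the total score of $\mathrm{top}_b(V)$. At the start of a block, $\Phi$ is at most the sum of the head starts. At its end, $\Phi$ is at least the sum of the counters of $A$.

A success of $a$ raises $\Phi$ by at most one, and only if $a$ is a leader afterwards. Condition on all randomness except the head start $\omega$ of $a$. The success does not depend on $\omega$. Being a leader before and after it are events $\{\omega>c\}$ and $\{\omega>c-1\}$, whose probabilities differ by a factor of at most $e^\theta$. Hence, for $n$ symbols each probed with probability $\lambda$,
$$\Big\langle\sum_{a\in A}f_t(\text{probe of }a)\Big\rangle\le e^\theta\Big\langle\sum_{a\in\mathrm{top}_b(V)}f_t(\text{probe of }a)\Big\rangle+\frac{n}{\theta\lambda}\,\mathbb E[\#\text{blocks}].\tag{2}$$

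By (1), replacing $e^\theta$ by $1$ costs at most $2\theta k^2\,\mathrm{OPT}=2\,\mathrm{OPT}/k^2$. Every level has at most $k^2$ symbols, so at level $l$,
$$\mathbb E[\#\text{blocks}]\le1+k^3\,\mathrm{OPT}\sum_{l'<l}\lambda_{l'}\le1+2k^{-7}\lambda_l\,\mathrm{OPT}.$$
The last term of (2) is thus at most $k^{10K+5}+2\,\mathrm{OPT}/k^2$. The two sets have equal size, so the terms $f_t(Q)$ cancel. ∎

We next record the distribution of the referees. Let $\mathcal H_j$ be generated by all head starts, all per-round coins, the choices of earlier phases, $I$, and $H_1,\dots,H_j$.

For $a\in N_{j-1}$, let $\rho_j(a)$ be the number of members of $N_{j-1}$ that outscore $a$ at index $j$. This rank is $\mathcal H_{j-1}$-measurable. Let $E_j(a)$ be the event that none of these members lies in $H_j$. Then $(a,j)$ is eligible exactly when $E_j(a)$ holds and $a\in N_J$. Also,
$$\Pr[E_j(a)\mid\mathcal H_{j-1}]=(1-h)^{\rho_j(a)},\qquad \Pr[d_j=a\mid\mathcal H_{j-1}]=h(1-h)^{\rho_j(a)}.\tag{3}$$

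**Lemma A.2 (Screening).** *We have*
$$\langle g(d_{\le J})\rangle\le\frac{\Delta}{\varepsilon^4},\qquad\Big\langle\sum_{(a,j)\text{ eligible}}g(a\mid P_0)\Big\rangle\le\frac{\Delta}{h\varepsilon^4}.$$

*Proof.* Let $D=\sum_j\langle g(d_j\mid d_{I\cap[j-1]})\rangle$. Submodularity gives $\langle g(d_{\le J})\rangle\le D$. Since $d_{I\cap[j-1]}\subseteq P_0$, equation (3) bounds the second quantity by $D/h$.

The set $I$ is independent of $g,d_1,\dots,d_J$ and contains $j$ with probability $\varepsilon^4$. Conditioning on $j\in I$ makes $I\setminus j$ stochastically smaller, which can only raise the expected marginal of $d_j$. Thus
$$\Delta\ge\langle g(d_I)\rangle=\sum_j\big\langle\mathbf 1\{j\in I\}\,g(d_j\mid d_{I\cap[j-1]})\big\rangle\ge\varepsilon^4D.\qquad∎$$

**Lemma A.3 (Overlap).** $\sum_{s=1}^M\Lambda_s\le(1+2\varepsilon)\Delta$.

*Proof.* Fix a round and a greedy level $s$. Condition on the earlier levels and on all scores of level $s$. These do not depend on its candidates or indices. Each expert $a$ then lies in $V=V_s$ independently, with probability
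$$q(a)=\frac\eta J\,\big|\{j:(a,j)\text{ is eligible}\}\big|\le\frac12.$$
This probability is the same for all greedy levels of the phase. Put
$$D_a=g(a\mid P_{s-1})-g\big(a\mid P_{s-1}\cup\mathrm{top}_B(V\setminus a)\big)\ge0.$$
Since $\mathrm{top}_B(V)\setminus a\subseteq\mathrm{top}_B(V\setminus a)$, submodularity gives
$$g(P_s)-g(P_{s-1})\ge\sum_{a\in\mathrm{top}_B(V)}g(a\mid P_{s-1})-\sum_{a\in V}D_a.$$
The variable $D_a$ is independent of the event $a\in V$. When $a\notin V$, it is at most $g(a\mid P_{s-1})-g(a\mid P_s)$. Consequently,
$$\mathbb E\sum_{a\in V}D_a\le2\sum_aq(a)\,\mathbb E\big[g(a\mid P_{s-1})-g(a\mid P_s)\big].$$
Remove the conditioning and sum over rounds and over $s$. The right side telescopes, and Lemma A.2 yields
$$\sum_s\Lambda_s\le\Delta+2\Big\langle\sum_aq(a)g(a\mid P_0)\Big\rangle\le\Delta+\frac{2\eta\Delta}{Jh\varepsilon^4}\le(1+2\varepsilon)\Delta.\qquad∎$$

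**Lemma A.4 (An eligible fractional team).** *There are weights $0\le x_j(a)\le1+\varepsilon$, determined by $O$, the groups and the current screening scores, with the following properties. They vanish on ineligible pairs, they satisfy $\sum_ax_j(a)\le m/(1-\varepsilon)$ for each $j$, and for every $P\in\{P_0,\dots,P_M\}$,*
$$\frac1J\Big\langle\sum_{j,a}x_j(a)\,g(a\mid P)\Big\rangle\ge(1-\varepsilon)^2\Gamma_\varphi-\frac{2\Delta}{\varepsilon^4}-m\zeta.$$

*Proof.* **Step 1: the weights.** Let $\kappa=h/\varepsilon=\varepsilon^3/m$. For $o\in O\cap N_{j-1}$, sample each member of $N_{j-1}$ independently with probability $\kappa$, and add $o$ to the sample. Let $\mu_{j,o}$ be the distribution of the sample's highest-scoring member at index $j$. Thus
$$\mu_{j,o}(o)=(1-\kappa)^{\rho_j(o)},\qquad \mu_{j,o}(a)=\kappa(1-\kappa)^{\rho_j(a)}\quad\text{for $a$ ranked above $o$}.$$
For $a\in N_{j-1}$, define
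$$\sigma_j(a)=\sum_{o\in O\cap N_{j-1},\,o\ne a}\mu_{j,o}(a),\qquad y_j(a)=\frac{\sigma_j(a)\,\mathbf 1\{E_j(a)\}}{(1-h)^{\rho_j(a)}}.$$
On eligible pairs, set $x_j(a)=y_j(a)+\mathbf 1\{a\in O\}\mu_{j,a}(a)$. Elsewhere set $x_j(a)=0$. Then $x_j(a)\le m\kappa+1\le1+\varepsilon$.

Define $\kappa'$ by $1-\kappa'=(1-\kappa)/(1-h)$, so that $(1-\varepsilon)\kappa\le\kappa'\le\kappa$. An optimal expert of rank $\rho$ contributes total weight at most
$$\sum_{n<\rho}\kappa(1-\kappa')^n+(1-\kappa')^\rho\le\frac{\kappa}{\kappa'}\le\frac1{1-\varepsilon}.$$
Hence both $\sum_ax_j(a)$ and $\sum_ay_j(a)$ are at most $m/(1-\varepsilon)$.

**Step 2: comparison with $O$.** Put
$$X=\Big\langle\sum_j\sum_{o\in O:\,(o,j)\text{ eligible}}\mu_{j,o}(o)\,g(o\mid P)\Big\rangle,\qquad Y=\Big\langle\sum_{j,a}\sigma_j(a)\,g(a\mid d_{<j})\Big\rangle.$$
Order $O$ arbitrarily. Let $w(o)=f_t(o\mid O_{<o})$ and $v(o)=g(o\mid P\cup d_{\le J}\cup O_{<o})$. The numbers $w(o)$ are deterministic and sum to at most $f_t(O)$. By Lemma A.2,
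$$\Big\langle\sum_ov(o)\Big\rangle\ge\big\langle f_t(O)-f_t(C\cup P)-g(d_{\le J})\big\rangle\ge\mathrm{OPT}-W_\varphi-\Delta/\varepsilon^4.$$

Fix $j$ and $o$. The event $o\notin N_J$ has probability at most $LJh\le2\varepsilon$, and on it we use $v(o)\le w(o)$. Otherwise, with $\mu=\mu_{j,o}(o)$, submodularity gives
$$v(o)\le\mu\,\mathbf 1\{E_j(o)\}\,g(o\mid P)+\mu\,\mathbf 1\{E_j(o)^c\}\,w(o)+(1-\mu)\,g(o\mid d_{<j}).$$
The first term is the one counted in $X$. We bound the other two on the larger event $o\in N_{j-1}$.

The second term has expectation at most $\varepsilon w(o)$, because $(1-\kappa)^\rho h\rho\le h/\kappa=\varepsilon$ for every $\rho$. For the third, apply Lemma A.1 with $b=1$, $A=\{o\}$, and $V$ the sample of Step 1, drawn once for all rounds. Take $A=V=\emptyset$ if $o\notin N_{j-1}$. This gives
$$\big\langle\mathbf 1\{o\in N_{j-1}\}(1-\mu)g(o\mid d_{<j})\big\rangle\le\Big\langle\mathbf 1\{o\in N_{j-1}\}\sum_{a\ne o}\mu_{j,o}(a)g(a\mid d_{<j})\Big\rangle+\zeta.$$
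Summing over $o$ and averaging over $j$, we obtain
$$(X+Y)/J\ge\Gamma_\varphi-\Delta/\varepsilon^4-m\zeta.\tag{4}$$

**Step 3: the substitutes retain their value.** Let $c=\varepsilon^2/m$. For the analysis only, draw $z_j=a$ with probability $c\,y_j(a)$, and let $z_j$ be absent otherwise. Step 1 shows that these probabilities sum to at most one. Use fresh independent coins, and adjoin the coins for index $j$ to $\mathcal H_j$. Write $Z=\{z_1,\dots,z_J\}$. By (3),
$$\Pr[z_j=a\mid\mathcal H_{j-1}]=c\,\sigma_j(a)\le cm\kappa(1-h)^{\rho_j(a)}=\varepsilon\Pr[d_j=a\mid\mathcal H_{j-1}].$$
Apply this comparison to the nonnegative, $\mathcal H_{j-1}$-measurable differences $g(a\mid d_{<j})-g(a\mid d_{<j}\cup z_{<j})$. We get
$$\begin{aligned}\langle g(Z)\rangle&\ge\sum_j\langle g(z_j\mid d_{<j}\cup z_{<j})\rangle\\&\ge cY-\varepsilon\sum_j\big\langle g(d_j\mid d_{<j})-g(d_j\mid d_{<j}\cup z_{<j})\big\rangle\\&\ge cY-\varepsilon\big\langle g(d_{\le J})-g(d_{\le J}\mid Z)\big\rangle\\&\ge cY-\varepsilon\langle g(Z)\rangle.\end{aligned}$$

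The event $E_j(a)$ does not involve the membership of $a$ herself. So, given $\mathcal H_{j-1}$ and $z_j=a$, she lies in $N_J$ with probability at least $1-Jh\ge1-\varepsilon$. Therefore
$$\langle g(Z\cap N_J)\rangle\ge\sum_j\big\langle\mathbf 1\{z_j\in N_J\}\,g(z_j\mid z_{<j})\big\rangle\ge(1-\varepsilon)\langle g(Z)\rangle\ge(1-\varepsilon)^2cY.$$
The new coins are independent of the whole algorithm, and in particular of $P$. Hence
$$c\,\Big\langle\sum_j\sum_{a\in N_J}y_j(a)\,g(a\mid P)\Big\rangle\ge\langle g(Z\cap N_J\mid P)\rangle\ge(1-\varepsilon)^2cY-\Delta.$$
Divide by $cJ\ge\varepsilon^4$, add $X/J\ge0$, and apply (4). ∎

**Lemma A.5 (One greedy level).** $\Lambda_s\ge(1-\varepsilon)^4\eta\,\Gamma_\varphi-2\eta\Delta/\varepsilon^4-(\eta m+1)\zeta$.

*Proof.* Draw independent uniform variables $U_a\in[0,1]$ once. Let $A$ be the set of candidates of level $s$ with $U_a\le(1-\varepsilon)x_{j(a)}(a)$. Then $A\subseteq V_s$. Both sets change only when the screening counters change, which resets level $s$.

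Given the earlier levels, the events $a\in A$ are independent, with probabilities $(1-\varepsilon)\frac\eta J\sum_jx_j(a)$. These sum to at most $\eta m$. By Chebyshev's inequality,
$$\Pr\big[|A\setminus a|\ge B\big]\le\frac1{\varepsilon^2\eta m}\le\varepsilon.$$
Replace $A$ by $\emptyset$ whenever $|A|>B$. Lemma A.1 then gives
$$\Lambda_s\ge(1-\varepsilon)^2\,\frac\eta J\Big\langle\sum_{j,a}x_j(a)\,g(a\mid P_{s-1})\Big\rangle-\zeta,$$
and Lemma A.4 completes the proof. ∎

### A.2 Incentive Compatibility

Fix all the learner's coins and an expert $i$. Consider arbitrary sequences of set functions $\psi_t\ge\psi_t'$ that agree on every set not containing $i$. In the *high run*, a probe $S$ succeeds when $\xi_t\le\psi_t(S)$. The *low run* uses $\psi_t'$, and its quantities carry primes. Call the algorithm *monotone* if $i\in S_t'$ always implies $i\in S_t$.

**Lemma A.6.** *Under Assumption 3.2, a monotone algorithm is incentive-compatible at every horizon.*

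*Proof.* In the setting of Definition 3.1, fix any strategy of expert $i$. For $\tau\ge s$, let $\psi_\tau$ and $\psi'_\tau$ be the utilities averaged over $r_\tau\sim\mathrm{Bern}(b_{\tau,i})$, under the truthful report and the strategy's report respectively. For $\tau<s$, let both be the realized utility. Assumption 3.2 gives $\psi_\tau\ge\psi_\tau'$, with equality on sets not containing $i$.

The outcomes are independent. So, given the past and the report, a probe $S$ succeeds with probability $\psi_\tau(S)$ in the truthful process and $\psi_\tau'(S)$ in the deviating one. Generate both success indicators from one fresh uniform variable, and share all other coins. In the deviating process, then draw the round's remaining observations from their conditional distribution given its indicator. Both processes have the correct law, and monotonicity gives $\mathbf 1\{i\in S_t'\}\le\mathbf 1\{i\in S_t\}$ for every $t$. ∎

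**Proof of Theorem 5.2.** We verify monotonicity. For $m<\varepsilon^{-14}$, the two runs make the same probes, and only sets containing $i$ can have larger counters in the high run. So if the low run's leader contains $i$, the high run's leader does too.

Now let $m\ge\varepsilon^{-14}$ and fix a round $t$. Let $\tau_l$ be the last round before $t$ with a success at a level before $l$, or $0$ if there is none. Let $l^*$ be the level at which $i$ is a referee, or $K+1$ if there is none.

*Claim: if $l\le l^*$ and $i\notin C_l$ in round $t$, then $C_l'=C_l$ and $\tau_l'=\tau_l$.*

This is clear for $l=1$. Suppose that it holds up to some $l<l^*$, and that $i\notin C_{l+1}$. In both runs, level $l$ starts afresh after round $\tau_l$ and has the same constant context, which excludes $i$.

If $l$ is a screening level, the probes of its referees never contain $i$. By induction on time, the $d_j$ agree in the two runs throughout this block. Hence, for either type of level, the two runs make the same probes during the block. Probes of symbols not naming $i$ have equal results. A symbol naming $i$ succeeds in the low run only if it succeeds in the high run.

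Expert $i$ is in the pool but not in the output, so she is not the high run's witness. The latest success at level $l$ is therefore the same in both runs, or absent in both. Thus $\tau'_{l+1}=\tau_{l+1}$ and the witnesses agree. For a screening level, the outputs now agree.

For a greedy level, apply the comparison of counters also to the screening level of its phase. It shows that $V'\setminus i=V\setminus i$, and that $i\in V'$ implies $i\in V$. All scores at level $l$ agree, except that the score of $i$ may be smaller in the low run. Since $i\notin\mathrm{top}_B(V)$, the leaders agree. This proves the claim.

Finally, suppose that $i\in S_t'$. Let $l$ be the level probed in round $t$, or $K+1$ for exploitation, and put $l_0=\min(l,l^*)$. If the probed symbol names $i$, or if $i\in C_{l_0}$, then $i\in S_t$.

Otherwise, the claim gives $i\notin C'_{l_0}$. Levels after $l^*$ never output $i$ or use her as a referee. So $l\ge l^*$, and $i$ occurs in $S_t'$ as the pick $d_j'$ of her group at level $l^*$. At that level the two runs have the same context and reset time. The picks $d_{<j}$ agree throughout the block, and hence so do the counters of her rivals in $H_j$. Her own counter is at least as large in the high run. Therefore $d_j=i$, and she occurs in $S_t$ in the same role. ∎

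## B Proofs for Algorithm 2

Fix an optimal set $O$ of size $m$. Let $P_{t,j}=\{a_{t,1},\dots,a_{t,j}\}$ and $W=\mathbb E\sum_tf_t(P_{t,m})$. Define
$$v_j(a)=\sum_tf_t(a\mid P_{t,j-1}),\qquad Z_j=\max_{a\in G_j}v_j(a),\qquad Y_j=\max_{a\in G_j\setminus O}v_j(a),$$
where an empty maximum is $0$. Let $g_j=\sum_tf_t(a_{t,j}\mid P_{t,j-1})$, and let $e_j$ be the part of this sum with $a_{t,j}\notin O$. Let $O_j=O\setminus(G_1\cup\dots\cup G_j)$, $n_j=|O_j|$ and $U_j=\sum_tf_t(O_j\mid P_{t,j})$. Put $E=(1+\ln k)/(\theta\lambda)$.

Finally, put $s_r=R_r/\nu_r$ and $\kappa_0\equiv0$, and for $r\ge1$ define
$$\kappa_r(n)=s_r\,(1-\pi_{r+1}/\nu_r)^{n-1}.$$
By induction, $\pi_{r+1}=Q_r/R_r\le\frac12\max_{l\le r}\pi_l=\frac12$. Hence $0\le\kappa_r(n)\le\kappa_r(0)=R_r/(\nu_r-\pi_{r+1})\le1$.

**Proof of Theorem 6.1.** For incentives, compare the high and low runs for an expert $i\in G_j$. Earlier groups evolve identically, and so do the counters of $G_j\setminus i$. Her own counter is at least as large in the high run, so $a'_{t,j}=i$ implies $a_{t,j}=i$. Unassigned experts are never selected. The algorithm is thus monotone, and Lemma A.6 applies.

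For regret, fix $t$, and write $a=a_{t,j}$ and $F=f_t(\cdot\mid P_{t,j-1})$. Submodularity and monotonicity give
$$F(O_j\cup a)\ge F(O_{j-1})-\sum_{o\in(O\cap G_j)\setminus a}F(o).$$
Subtracting $F(a)$ and summing over $t$ yields
$$U_j\ge U_{j-1}-\sum_{o\in O\cap G_j}v_j(o)-e_j.$$
Combine this with Lemmas B.1 and B.2, noting that $n_j$ is determined by the partition. With $r=m-j+1$, we obtain
$$\mathbb E[g_j+\kappa_{r-1}(n_j)U_j]\ge\mathbb E[\kappa_r(n_{j-1})U_{j-1}]-5(\theta W+E).$$
Sum over $j$, and use $U_0=\mathrm{OPT}-\sum_tf_t(\emptyset)$ and $W=\sum_tf_t(\emptyset)+\sum_j\mathbb Eg_j$. This gives
$$(1+\varepsilon/2)\,W\ge\kappa_m(m)\,\mathrm{OPT}-5mE.$$
The learner earns at least $(1-\varepsilon/2)W$, and $5mE=100m^2k(1+\ln k)/\varepsilon^2$. Lemma B.3 completes the proof. ∎

**Lemma B.1.** *With all expectations, including the one defining $W$, conditioned on the partition,*
$$\mathbb EZ_j\le\mathbb Eg_j+3\theta W+3E,\qquad \mathbb Ee_j\le\mathbb EY_j+2\theta W+2E.$$

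*Proof.* Fix a nonempty $A\subseteq G_j$ and put $y_t(a)=f_t(P_{t,j-1}\cup a)$. Let $H$ be the expected total of $y_t$ along the leaders of $A$, and let $H^*=\mathbb E\max_{a\in A}\sum_ty_t(a)$. Let $X^*=\mathbb E\max_{a\in A}X(a)$, where $X(a)$ is the final counter.

Each success of the leader raises the top score by one, so $\lambda H\le X^*$. The largest head start has mean at most $(1+\ln k)/\theta=\lambda E$. The argument for (2) therefore gives $X^*\le e^\theta\lambda H+\lambda E$.

Each counter increases with conditional probability $\lambda y_t(a)$. So the exponentials of
$$\theta X(a)-(e^\theta-1)\lambda\sum_ty_t(a)\qquad\text{and}\qquad(1-e^{-\theta})\lambda\sum_ty_t(a)-\theta X(a)$$
have expectation at most one. By Jensen's inequality, the maximum over $a$ of either expression has expectation at most $\ln k$. Combining these bounds gives
$$H\le e^\theta H^*+E,\qquad H^*\le e^{2\theta}H+2e^\theta E.$$

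Recall that $\theta\le1/10$. For $A=G_j$ we have $H\le W$, and subtracting $\mathbb E\sum_tf_t(P_{t,j-1})$ proves the first claim. It also follows that $H^*\le1.3W+3E$ for every $A$.

For the second claim, take $A=G_j\setminus O$. Whenever $a_{t,j}\notin O$, she is also the leader of $A$. Since marginals are nonnegative,
$$\mathbb Ee_j-\mathbb EY_j\le H-H^*\le(e^\theta-1)H^*+E\le2\theta W+2E.$$
If the relevant set $A$ is empty, the claim is trivial. ∎

**Lemma B.2.** *With $r=m-j+1$,*
$$\mathbb E\Big[Z_j+\kappa_{r-1}(n_j)\Big(U_{j-1}-\sum_{o\in O\cap G_j}v_j(o)-Y_j\Big)\Big]\ge\mathbb E[\kappa_r(n_{j-1})U_{j-1}].$$

*Proof.* Condition on the head starts, the per-round coins and $G_1,\dots,G_{j-1}$. This fixes $v_j$, $U=U_{j-1}$ and $n=n_{j-1}$. If $n=0$, then $U=0$ and the claim follows from $Z_j\ge Y_j$.

Otherwise let $V=\sum_{o\in O_{j-1}}v_j(o)\ge U$. Put $q=\pi_r/\nu_r$, $p=1-q$ and $A=\kappa_{r-1}(0)\le1$. The binomial theorem gives $\mathbb E\,\kappa_{r-1}(\mathrm{Bin}(n,p))=Ap^n$. Since $Y_j$ is independent of $G_j\cap O$, the conditional expectation on the left equals
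$$\mathbb EZ_j-Ap^n\,\mathbb EY_j+Ap^nU-Aqp^{n-1}V.$$

Let $n(x)$ count the $o\in O_{j-1}$ with $v_j(o)>x$. For $x\ge0$,
$$\begin{aligned}\Pr[Z_j>x]-Ap^n\Pr[Y_j>x]&=\Pr[Y_j>x](1-Ap^n)+\Pr[Y_j\le x](1-p^{n(x)})\\&\ge1-p^{n(x)}\ge\frac{n(x)}n(1-p^n).\end{aligned}$$
Integrating over $x$ gives $\mathbb EZ_j-Ap^n\,\mathbb EY_j\ge V(1-p^n)/n$. Also,
$$\frac{1-p^n}n=\int_0^q(1-x)^{n-1}dx\ge qp^{n-1}.$$
The total coefficient of $V$ is thus nonnegative, and we may replace $V$ by $U$. Since $A(p-q)=ps_{r-1}$, the left side is at least
$$U\Big[ps_{r-1}(1-q)^{n-1}+\int_0^q(1-x)^{n-1}dx\Big].$$
The bracket integrates the convex function $(1-x)^{n-1}$ against a measure of mass $ps_{r-1}+q=s_r$. The first moment of this measure is
$$ps_{r-1}q+q^2/2=Q_r/\nu_r^2=s_r\pi_{r+1}/\nu_r.$$
By Jensen's inequality, the bracket is at least $\kappa_r(n)$. ∎

**Lemma B.3.** *For every $m\ge1$, $\kappa_m(m)>0.5104$.*

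*Proof.* Let $\tau_r=R_r^2/Q_r$. Then $R_{r+1}=R_r(1+1/\tau_r)$ and $Q_{r+1}=Q_r(1+1/(2\tau_r))$. Hence
$$\tau_{r+1}=\frac{(\tau_r+1)^2}{\tau_r+1/2}\ge\tau_r+\frac32,$$
and $Q_r^2/R_r$ is nondecreasing. The initial values are $\tau_1=2$ and $Q_1^2/R_1=1/4$. Writing $\tau=\tau_m$ and $s=s_m$, we conclude that
$$m-1\le\tfrac23(\tau-2),\qquad\tau\le2R_m^{3/2},\qquad\kappa_m(m)=s(1-s/\tau)^{m-1}.$$
The inequality $-\ln(1-x)\le x(1-x/2)/(1-x)$ now gives
$$\ln\kappa_m(m)\ge\ln s-\frac{2s}3\cdot\frac{(\tau-2)(2\tau-1)}{\tau(2\tau-2)}\ge\ln s-\frac{2s}3+\frac s\tau.$$
Put $z=1-s\le1/3$. Since $R_m=s/(2z)$, we have $s/\tau\ge\sqrt2\,z^{3/2}$. Also, $\ln s\ge-z-\frac34z^2\ge-z-0.434\,z^{3/2}$. Therefore
$$\ln\kappa_m(m)\ge-\frac23-\frac z3+0.98\,z^{3/2}\ge-\frac23-\frac4{729\cdot0.98^2}>\ln0.5104.\qquad∎$$
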